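# The Best Convex Surrogate for Classification with Multiple Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several boundaries of the conditional class probability can be estimated at once by thresholding a single large-margin classifier. When the class probability is piecewise constant, simulations suggest that piecewise linear surrogate losses do this better than the logistic loss. In this paper we determine how much any convex surrogate can gain, for linear learning with a ridge penalty and Gaussian covariates. As the sample size $n$ and dimension $d$ grow proportionally, we find the limit of the smallest excess risk over all convex losses and tuning parameters, for all but countably many ratios $n/d$. The lower bound holds even if the loss is chosen after seeing the data and the true boundaries. For large $n/d$, the limit is an explicit constant times $\sqrt{d/n}$, whereas non-convex methods attain $d/n$ up to a logarithm. The optimal loss in this regime is piecewise linear, with hinges at the jumps of the class probability, and does not depend on the targeted probability levels.

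## 1 Introduction

Many classification problems call for more than a predicted label but less than a full estimate of the class probability. For example, one may wish to sort subjects into a few risk groups. Kimes, Hayes, Marron and Liu [1] formulated this task as the estimation of $K$ probability boundaries, and constructed convex piecewise linear surrogates which are consistent for exactly those boundaries. In their simulations, the class probability is a step function of one linear combination of the covariates. There, the piecewise linear losses outperform the logistic loss, by an amount which shrinks as $K$ grows. This raises the question of how far the improvement can be taken by a better choice of convex loss.

Consistency alone does not settle the question. Convex surrogates can fail badly on worst-case designs [2, 3], but with Gaussian covariates essentially all of them recover the correct direction [4]. They must therefore be compared by efficiency. Following work on regression [5], Taheri, Pedarsani and Thrampoulidis [6, 7] derived Fisher information lower bounds for convex losses in high-dimensional binary models; see also [8]. These bounds are attained when the loss they suggest happens to be convex. For a noisy step function, we will see that bounds of this type do not have the correct order. The cost of convexity itself has been studied in linear regression, for penalties by Celentano and Montanari [9], and for losses in fixed dimension by Feng, Kao, Xu and Samworth [10]. The latter optimize over monotone score functions, and our Section 4 uses a variational problem of the same kind.

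In this paper, we find the best performance of convex surrogates in binary single-index models, with no smoothness or log-concavity condition on the link. The main step is to show that the usual asymptotic equations hold for all convex losses simultaneously. For a step function link, we then show that every convex surrogate needs on the order of $d/\epsilon^2$ observations to reach excess risk $\epsilon$, while $(d/\epsilon)\log(1/\epsilon)$ suffice without convexity. We obtain the exact constant and the unique limiting loss which attains it. The result supports the piecewise linear form proposed in [1], but leads to different slopes and hinges.

Section 2 describes the model. Section 3 gives the limit over all convex surrogates, and Section 4 derives its rate and the optimal loss. We compare specific losses in Section 5 and close with a discussion in Section 6. Proofs are collected in the Supplementary Materials.

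## 2 Methodology

We first recall the learning problem of [1]. We then introduce the model and reduce the excess risk to an angle.

### 2.1 Multiple Decision Rules

Let $Y\in\{-1,+1\}$ and $p(x)=\mathbb P(Y=+1\mid X=x)$, and fix levels $0<\pi_1<\dots<\pi_K<1$. Given a margin function $f$ and thresholds $\delta_1<\dots<\delta_K$, we predict $p(x)>\pi_k$ when $f(x)>\delta_k$. Under the theoretical loss of [1], this rule has excess risk
$$
\Delta R=\frac2K\sum_{k=1}^K\mathbb E\Big[(p(X)-\pi_k)\big(\mathbf I\{p(X)>\pi_k\}-\mathbf I\{f(X)>\delta_k\}\big)\Big].
$$

A convex surrogate is any pair of convex functions $\phi^+,\phi^-:\mathbb R\to\mathbb R$. It is convenient to write $L_y(v)=\phi^y(yv)$. From $n$ independent observations, the estimator $f(x)=\langle\hat w,x\rangle+\hat b$ of [1] solves
$$
\min_{w,b}\ \frac1n\sum_{i=1}^nL_{y_i}(\langle w,x_i\rangle+b)+\frac\lambda2\|w\|^2,\qquad\lambda>0. \tag{1}
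$$

### 2.2 Piecewise Constant Class Probabilities

Throughout, $X\sim N(0,I_d)$ and $p(x)=\eta(\langle w_*,x\rangle)$ for a unit vector $w_*$ and a fixed measurable link $\eta$. Limits are taken as $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$.

Let $Z,G$ be independent standard normal variables, with distribution function $\Phi$, and let $\mathbb P(Y=+1\mid Z,G)=\eta(Z)$. We assume that $\beta=\mathbb E[YZ]>0$. For an angle $\theta$, we always write
$$
\rho=\cos\theta,\qquad\sigma=\sin\theta,\qquad S=\rho Z+\sigma G,\qquad T=\rho G-\sigma Z.
$$

We call $\eta$ a *staircase* if $\eta=p_k$ on $(t_k,t_{k+1})$, where $-\infty=t_0<t_1<\dots<t_{K+1}=\infty$ and
$$
0<p_0<\pi_1<p_1<\dots<\pi_K<p_K<1.
$$
This is the simulation model of [1], with Gaussian in place of uniform covariates. For a staircase, put $\Delta_k=p_k-p_{k-1}$ and $a_k=\Delta_k\Phi'(t_k)$, so that $\beta=2\sum_ka_k$.

**Proposition 1.** *Let $\eta$ be a staircase, and let $w$ make angle $\theta\in[0,\pi/2]$ with $w_*$. The smallest excess risk of a rule depending only on $\langle w,x\rangle$ is a continuous non-decreasing function $\mathcal E(\theta)$. It is attained by thresholding if $\theta<\pi/2$. As $\theta\to0$,*
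$$
\frac{\mathcal E(\theta)}\theta\to\kappa:=\frac2K\sum_{k=1}^Ka_k\Phi'(c_k),\qquad c_k=\Phi^{-1}\Big(\frac{\pi_k-p_{k-1}}{\Delta_k}\Big).
$$

It therefore suffices to study $\hat\theta=\arccos(|\langle\hat w,w_*\rangle|/\|\hat w\|)$. We set $\hat\theta=\pi/2$ if $\hat w=0$.

## 3 Convex Surrogate Loss Functions

In this section the link need not be a staircase. We first give a property shared by the solutions of (1) for all losses, and then use it to find the smallest attainable angle.

### 3.1 A Limit Theorem for All Losses

Let $\mathbf X$ be the $n\times d$ design matrix. We call unit vectors $w\in\mathbb R^d$ and $\nu\in\mathbb R^n$ a *stationary pair* if
$$
\mathbf X^\top\nu=-\mu w\ \text{ for some }\mu\ge0,\qquad(\nu_i-\nu_j)\langle w,x_i-x_j\rangle\ge0\ \text{ whenever }y_i=y_j. \tag{2}
$$
At a solution of (1), there are subgradients $\hat u_i\in\partial L_{y_i}(\langle\hat w,x_i\rangle+\hat b)$ with $\mathbf X^\top\hat u=-n\lambda\hat w$. If $\hat w\ne0$, normalizing $\hat w$ and $\hat u$ gives a stationary pair. Note that (2) makes no reference to the loss.

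Let $m=d-1$ and $z=\mathbf Xw_*$, and let $A$ be the restriction of $\mathbf X$ to $w_*^\perp\cong\mathbb R^m$. Then $A$ is a standard Gaussian matrix independent of $(z,y)$. Given a stationary pair, write $w=\rho w_*+\sigma e$ for a unit vector $e\perp w_*$, and define
$$
g=Ae+\sqrt m\,\nu.
$$
Let $W_2$ denote the quadratic Wasserstein distance.

**Theorem 1.** *For every $\sigma_0>0$,*
$$
\sup\ W_2\big(\text{empirical law of }(z_i,y_i,g_i)_{i\le n},\ \text{law of }(Z,Y,G)\big)\to0
$$
*in probability, where the supremum is over all stationary pairs with $\sigma\ge\sigma_0$.*

For one loss at a time, such limits are usually derived from the convex Gaussian min-max theorem [11, 12]. Uniformity in the tuning parameter is known for the lasso [13]. Our proof applies Gordon's inequality twice, to the fitted values and to the subgradients. The first application is a version of bounds in [14, 15]. The additional observation is that, by (2), a single rearrangement of a Gaussian vector is extremal in both bounds. This forces near equality in the Cauchy–Schwarz inequality.

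### 3.2 The Smallest Attainable Angle

Let $\mathcal U$ be the set of pairs $u=(u_+,u_-)$ of non-decreasing 1-Lipschitz functions on $\mathbb R$. We call $\theta\in(0,\pi/2]$ *feasible* for $\alpha$ if, for some $u\in\mathcal U$, the variable $U=u_Y(S)$ satisfies
$$
\alpha\mathbb E[U^2]\le\sigma^2,\qquad\alpha\mathbb E[GU]\le\sigma,\qquad\alpha\mathbb E[TU]\ge\rho\sigma. \tag{3}
$$
For each $\theta$, this is a convex feasibility problem. Membership in $\mathcal U$ reflects the convexity of the loss, and the second inequality reflects the sign of $\lambda$. Let $\theta_*(\alpha)$ be the infimum of the feasible angles, and let $\theta_*(\alpha-)$ denote its left limit in $\alpha$.

**Theorem 2.** *The function $\theta_*$ is positive and non-increasing, and the following hold for every $\alpha$.*

*(a) Let $\theta<\theta_*(\alpha)$. With probability tending to one, every solution of (1), for every convex surrogate and every $\lambda>0$, has $\hat\theta>\theta$.*

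*(b) Let $\theta_0>\theta_*(\alpha-)$. There are a convex surrogate and $\lambda>0$, depending on neither $n$ nor $w_*$, for which the angle between $\hat w$ and $w_*$ converges in probability to a limit smaller than $\min\{\theta_0,\pi/2\}$.*

Since (a) holds on a single event, it covers cross-validation and any other data-driven choice of loss. It also covers limits of directions as $\lambda\to0$.

Let $\mathcal R_n$ be the infimum of $\Delta R$, for the given sample, over all convex surrogates, all $\lambda>0$ and all thresholds. Proposition 1 and Theorem 2 give the following.

**Corollary 1.** *For a staircase,*
$$
\mathcal E(\theta_*(\alpha))-o_P(1)\le\mathcal R_n\le\mathcal E(\theta_*(\alpha-))+o_P(1).
$$
*In particular, $\mathcal R_n\to\mathcal E(\theta_*(\alpha))$ in probability for all but countably many $\alpha$.*

## 4 Statistical Properties

From now on $\eta$ is a staircase, and we consider large $\alpha$. We first compute the efficiency of a given loss, and then the best possible efficiency.

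### 4.1 Efficiency of a Surrogate

For a pair $\psi=(\psi_+,\psi_-)$ of non-decreasing functions, define
$$
\|\psi\|^2=\mathbb E[\psi_Y(Z)^2],\qquad N(\psi)=\sum_{k=1}^Ka_k\{\psi_-(t_k+)-\psi_+(t_k-)\}.
$$
We call a surrogate, together with its $\lambda$, *regular* if:

- $L_+$ and $L_-$ are Lipschitz;
- the population version of (1) has a unique minimizer $(s_0w_*,b_0)$, with $s_0>0$;
- the *scores* $\psi_y(z)=L_y'(s_0z+b_0)$ are continuous at $t_1,\dots,t_K$.

Its *efficiency* is $I(\psi)=N(\psi)^2/\|\psi\|^2$.

**Proposition 2.** *For a regular surrogate and every $\epsilon>0$,*
$$
\lim_{\alpha\to\infty}\limsup_{n\to\infty}\ \mathbb P\left\{\left|\frac1{\sqrt\alpha\,\hat\theta}-\frac{N(\psi)}{\|\psi\|}\right|>\epsilon\right\}=0.
$$

Thus the sample size needed for a given small excess risk is proportional to $1/I(\psi)$.

### 4.2 Rates of Convergence

Define
$$
\sqrt{I_*}=\sup\big\{N(\psi):\ \psi_\pm\text{ non-decreasing},\ \|\psi\|\le1,\ \mathbb E[Z\psi_Y(Z)]\le0\big\}. \tag{4}
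$$

**Theorem 3.** *Let $\eta$ be a staircase.*

*(a) We have $0<I_*<\infty$. The maximizer $\psi^*$ of (4) is unique up to null sets, and both of its components are constant on each interval $(t_k,t_{k+1})$.*

*(b) As $\alpha\to\infty$,*
$$
\theta_*(\alpha)\sim\frac1{\sqrt{I_*\alpha}},\qquad\mathcal E(\theta_*(\alpha))\sim\frac{\kappa}{\sqrt{I_*\alpha}}.
$$

*(c) There are regular surrogates with efficiency arbitrarily close to $I_*$ for which $\phi^+$ and $\phi^-$ are decreasing and piecewise linear, each with at most $K$ hinges.*

*(d) If the efficiencies of a sequence of regular surrogates tend to $I_*$, their normalized scores $\psi/\|\psi\|$ converge in norm to $\psi^*$.*

By (a), $I_*$ is computed from a convex program in $2K+2$ variables. The levels $\pi_k$ do not appear in this program, and affect only the thresholds $\delta_k$. In [1], the slopes are determined by the $\pi_k$, and the hinges of the two classes are aligned between the boundaries. The losses in (c) instead place the hinges of the positive class just above the jumps, and those of the negative class just below.

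The rate in (b) is caused by convexity. If we discard the restriction $u\in\mathcal U$ and apply the Cauchy–Schwarz inequality to (3), we obtain
$$
\rho^2\le\alpha\,\mathbb E\big[\mathbb E(T\mid S,Y)^2\big].
$$
This is a bound of the Fisher information type used in [6, 7]. By (S4) below, the expectation is of order $\theta$, so the bound gives only $\theta\gtrsim1/\alpha$.

Non-convex methods nearly reach that order. Suppose a class of VC dimension $V$ contains the Bayes classifier, and $|2p-1|\ge h\ge\sqrt{V/n}$. Then empirical risk minimization has expected excess risk at most $CV\{1+\log(nh^2/V)\}/(nh)$ [16]. For each $k$, apply this to halfspaces after randomizing the labels to have class probability $(1+p-\pi_k)/2$. Sorting the $K$ resulting decisions can only lower the theoretical loss. The resulting rule has expected excess risk $O(\alpha^{-1}\log\alpha)$.

## 5 Examples

We now compare the optimum with the two losses at the ends of the spectrum in [1]. In each case the thresholds are chosen optimally.

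### 5.1 The Logistic Loss

For any $\lambda>0$, the logistic scores have the form $\psi_y(z)=r(z)-\mathbf I\{y=+1\}$. Hence $N(\psi)=\sum_ka_k$ and $\|\psi\|^2\ge\mathbb E[\eta(Z)(1-\eta(Z))]$.

Replacing $r$ by $\eta$ gives equality in this bound. It also gives $\mathbb E[Z\psi_Y(Z)]=0$ and $N(\psi)=\sum_ka_k(1+\Delta_k)$. Therefore
$$
I_*\ge(1+\min_k\Delta_k)^2\,I_{\rm logistic}.
$$
The simulations of [1] use $\Delta_k=1/(K+1)$. For $K=1,2,3$, the gain is then at least $9/4$, $16/9$ and $25/16$, respectively.

### 5.2 The Hinge Loss

Let $K=1$, $t_1=0$ and $p_0=1-p_1=q<1/2$. By uniqueness and symmetry, $\psi^*_-$ takes values $(b,a)$ on the two half-lines and $\psi^*_+$ takes values $(-a,-b)$. Then $N=\beta a$ and $\|\psi\|^2=qa^2+(1-q)b^2$, and the last constraint in (4) reads $qa\le(1-q)b$. It follows that
$$
I_*=\beta^2\,\frac{1-q}q.
$$
The optimal slopes are in the ratio $(1-q):q$. This is the leaky loss familiar from learning with label noise [17, 18], with its hinge moved to a small positive margin.

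For $\pi_1=1/2$, the surrogate of [1] is the hinge loss. Its scores are proportional to $-y\mathbf I\{yz<h\}$, so its efficiency is $\beta^2/\mathbb P(YZ<h)$. The condition $\lambda>0$ is equivalent to $\mathbb E[Z\psi_Y(Z)]<0$, that is, to $h>h_0$ where $e^{-h_0^2/2}=(1-2q)/(1-q)$. Thus
$$
\sup_\lambda I_{\rm hinge}=\frac{\beta^2}{q+(1-q)(2\Phi(h_0)-1)}.
$$
At $q=1/4$, the value used in Simulation 1.1 of [1], we obtain:

| Surrogate | Efficiency divided by $\beta^2$ |
|---|---|
| Logistic | at most $4/3$ |
| Hinge | approximately $1.38$ |
| Best convex surrogate | $3$ |

The hinge loss beats the logistic loss, in agreement with [1], but needs more than twice as many observations as the optimum. As $q\to0$, this factor grows like $q^{-1/2}$.

## 6 Discussion

We have determined how much can be gained by changing the convex loss in (1). For piecewise constant class probabilities, piecewise linear losses are asymptotically optimal, and choosing their slopes and hinges well improves the constant. No convex loss improves the order $\sqrt{d/n}$.

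The results concern Gaussian covariates, with $n/d\to\alpha$ first and $\alpha\to\infty$ second. The optimal loss depends on the link, so it serves as a benchmark when the link is unknown. We have not shown that $\theta_*$ is continuous, which would remove the exceptional set in Corollary 1. Finally, procedures which refit on the observations near an estimated boundary are not of the form (1), and the lower bound does not apply to them.

# Supplementary Materials

## S1 Proof of Proposition 1

Let
$$
\eta_\theta(s)=\mathbb E[\eta(Z)\mid S=s]=p_0+\sum_k\Delta_k\Phi\Big(\frac{\rho s-t_k}\sigma\Big).
$$
The best rule based on $S$ compares $\eta_\theta(S)$ with each $\pi_k$. Hence
$$
\mathcal E(\theta)=\frac2K\sum_k\big\{\mathbb E(\eta(Z)-\pi_k)_+-\mathbb E(\eta_\theta(S)-\pi_k)_+\big\},
$$
which is continuous in $\theta$. The variable $S$ at a larger angle can be generated from $S$ at a smaller angle by rescaling and adding independent noise. Monotonicity then follows from Jensen's inequality.

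At $\theta=0$ the thresholds $t_k$ are optimal. For $0<\theta<\pi/2$, the function $\eta_\theta$ increases strictly from $p_0$ to $p_K$, so the thresholds $\delta_k=\eta_\theta^{-1}(\pi_k)$ are optimal.

As $\theta\to0$, we have $(\rho\delta_k-t_k)/\sigma\to c_k$, and hence $(\delta_k-\rho t_k)/\sigma\to c_k$. The $k$th term of the sum is the expectation of $|\eta(Z)-\pi_k|$ on the event that exactly one of $Z>t_k$ and $S>\delta_k$ holds. Substitute $Z=t_k+\sigma x$. By dominated convergence, this term divided by $\sigma$ tends to
$$
\Phi'(t_k)\big\{(p_k-\pi_k)\mathbb E(c_k-G)_++(\pi_k-p_{k-1})\mathbb E(G-c_k)_+\big\}=a_k\Phi'(c_k).\qquad\square
$$

## S2 Proof of Theorem 1

We use Gordon's inequality [11, 12] in the following form. Let $M\in\mathbb R^{k\times l}$, $H\in\mathbb R^k$ and $H'\in\mathbb R^l$ have independent standard normal entries. For any compact set of triples $(x,b,c)\in\mathbb R^l\times\mathbb R^k\times\mathbb R$ with $\|x\|=1$,
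$$
\mathbb P\Big\{\min_{(x,b,c)}\big(\|Mx-b\|+c\big)<0\Big\}\le2\,\mathbb P\Big\{\min_{(x,b,c)}\big(\|H-b\|+\langle H',x\rangle+c\big)\le0\Big\}. \tag{S1}
$$
This is the min-max comparison with each norm written as a maximum over unit vectors. It requires no convexity.

*Step 1: blocks.* Fix $\epsilon\in(0,1)$. Partition $\mathbb R$ into finitely many intervals so that $\mathbb E(Z-\bar Z)^2<\epsilon^2$, where $\bar Z$ is the conditional mean of $Z$ on its interval. Define $\bar z_i$ from $z_i$ in the same way. With probability tending to one, $\|z-\bar z\|\le\epsilon\sqrt n$.

Divide the indices into blocks according to the value of $(\bar z_i,y_i)$. Draw an independent standard normal vector in $\mathbb R^n$, and let $\mathcal Q$ be the set of its rearrangements within blocks. Empirical laws of normal samples converge in $W_2$, which has two consequences:

- The empirical law of $(\bar z_i,y_i,q_i)$, which is the same for all $q\in\mathcal Q$, converges in $W_2$ to the law of $(\bar Z,Y,G)$, in probability.
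- A further independent standard normal vector lies within $o_P(\sqrt n)$ of $\mathcal Q$, as is seen by matching order statistics in each block.

*Step 2: two uniform bounds.* We claim that, with probability tending to one, all unit vectors $e$ and $\nu$ satisfy
$$
\operatorname{dist}(Ae,\mathcal Q)\le\sqrt m+\epsilon\sqrt n, \tag{S2}
$$
$$
\|A^\top\nu\|+\max_{q\in\mathcal Q}\langle q,\nu\rangle\ge\sqrt m-\epsilon\sqrt n. \tag{S3}
$$
Since $\mathcal Q$ is independent of $A$, we may apply (S1) conditionally on $\mathcal Q$.

For (S2), take $M=A$ and $c=-1$. Let $x$ range over the unit sphere, and let $b$ range over vectors with $\|b\|\le n$ and $\operatorname{dist}(b,\mathcal Q)\ge\sqrt m+\epsilon\sqrt n$. The minimum on the right of (S1) is at least
$$
\sqrt m+\epsilon\sqrt n-\operatorname{dist}(H,\mathcal Q)-\|H'\|-1=\epsilon\sqrt n-o_P(\sqrt n).
$$
With probability tending to one, therefore, no $Ae$ equals such a $b$. Since also $\|A\|\le n$ with probability tending to one, (S2) follows.

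For (S3), take $M=A^\top$, $x=\nu$, $b=0$ and $c=\max_q\langle q,\nu\rangle-\sqrt m+\epsilon\sqrt n$. The minimum on the right of (S1) is now at least
$$
\|H\|-\operatorname{dist}(-H',\mathcal Q)-\sqrt m+\epsilon\sqrt n=\epsilon\sqrt n-o_P(\sqrt n).
$$

*Step 3: a common rearrangement.* On these events, take any stationary pair with $\sigma\ge\sigma_0$. Put $a=Ae$ and $a'=a+(\rho/\sigma)(z-\bar z)$.

On each block, $a'$ differs from $\mathbf Xw/\sigma$ by a constant. By (2), each block can therefore be ordered so that both $a'$ and $\nu$ are non-decreasing. Let $q\in\mathcal Q$ be non-decreasing in the same order. By the rearrangement inequality, $q$ both minimizes $\|q-a'\|$ and maximizes $\langle q,\nu\rangle$ over $\mathcal Q$.

Since $\|a'-a\|\le\epsilon\sqrt n/\sigma_0$, (S2) gives
$$
\|q-a\|\le\sqrt m+3\epsilon\sqrt n/\sigma_0.
$$
By (2), $A^\top\nu=-\mu\sigma e$, so that $\langle a,\nu\rangle=-\|A^\top\nu\|$. Then (S3) gives
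$$
\langle q-a,\nu\rangle\ge\sqrt m-\epsilon\sqrt n.
$$
Combining the two,
$$
\|q-g\|^2=\|q-a\|^2-2\sqrt m\,\langle q-a,\nu\rangle+m\le C\epsilon n,
$$
where $C$ depends only on $\alpha$ and $\sigma_0$. By Step 1 and the triangle inequality, the supremum in the theorem is at most $\sqrt{C\epsilon}+2\epsilon+o_P(1)$. Since $\epsilon$ was arbitrary, the proof is complete. $\square$

## S3 Proof of Theorem 2

We first record how (3) arises from Theorem 1.

**Lemma 1.** *Consider a deterministic sequence of samples and stationary pairs along which the angle tends to $\theta\in(0,\pi/2]$ and the distance in Theorem 1 tends to zero. Using the angle of the current pair, put $U_i=\sigma\sqrt m\,\nu_i$ and*
$$
S_i=\rho z_i+\sigma g_i=\langle w,x_i\rangle+U_i.
$$
*Then $U_i=u^{(n)}_{y_i}(S_i)$ for some $u^{(n)}\in\mathcal U$. A subsequence of $u^{(n)}$ converges locally uniformly to some $u\in\mathcal U$ satisfying (3), with equality in the first and third conditions.*

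*Proof.* By (2), within a class the differences $U_i-U_j$ and $(S_i-U_i)-(S_j-U_j)$ never have opposite signs. Thus $U_i$ is a non-decreasing 1-Lipschitz function of $S_i$. We interpolate it linearly and extend it by constants.

The averages of $U_i^2$ and $S_i^2$ are bounded, and both class proportions have positive limits. Hence $u^{(n)}_\pm(0)$ is bounded, and the Arzelà–Ascoli theorem provides the subsequence.

From (2), $\langle Ae,\nu\rangle=-\mu\sigma$ and $\langle z,\nu\rangle=-\mu\rho$. Therefore
$$
\frac1m\sum_iU_i^2=\sigma^2,\qquad\frac1m\sum_ig_iU_i=\sigma-\frac{\mu\sigma^2}{\sqrt m},\qquad\frac1m\sum_i(\rho g_i-\sigma z_i)U_i=\rho\sigma.
$$
As functions of $(z_i,y_i,g_i)$, the summands converge locally uniformly and have uniformly quadratic growth. Convergence in $W_2$ then allows us to pass to the limit. $\square$

*Properties of $\theta_*$.* If $u$ satisfies (3) for $\alpha'<\alpha$, then $(\alpha'/\alpha)u$ satisfies it for $\alpha$. Thus $\theta_*$ is non-increasing. The choice $U=-\sigma Y/\sqrt\alpha$ shows that
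$$
\theta_*(\alpha)\le\theta_1:=\arctan\frac1{\beta\sqrt\alpha}.
$$

For positivity, note that under (3) the variable $V=\sqrt\alpha\,U/\sigma$ has $\mathbb EV^2\le1$ and $\mathbb E[TV]\ge\rho/\sqrt\alpha$. Couple $Y$ with a label $Y'$ drawn with probability $\eta(S)$, so that $\mathbb P(Y\ne Y')=\mathbb E|\eta(Z)-\eta(S)|$. This tends to zero as $\theta\to0$, by approximating $\eta$ with continuous functions. Since $T$ is independent of $(S,Y')$, truncating $V$ at $\pm B$ gives
$$
\mathbb E[TV]\le2B\,\mathbb E\big[|T|\mathbf I\{Y\ne Y'\}\big]+\big(\mathbb E[T^2\mathbf I\{|V|>B\}]\big)^{1/2}.
$$
The last term is at most $(3/B^2)^{1/4}$. Taking $B$ large shows that sufficiently small angles are infeasible.

*Part (a).* We may assume $\theta>0$. By Theorem 1 and Lemma 1, with probability tending to one there is no stationary pair at angle exactly $\theta$. Since (2) is preserved by $(w,\nu)\mapsto(-w,-\nu)$, the same holds at angle $\pi-\theta$.

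The angle between $\bar x=n^{-1}\sum_iy_ix_i$ and $w_*$ converges in probability to $\theta_1\in(\theta,\pi/2)$. We work on the event that this angle lies in $(\theta,\pi/2)$ and no pair as above exists.

Suppose some solution of (1) has $\hat\theta\le\theta$. Let $F(w)=n^{-1}\sum_iL_{y_i}(\langle w,x_i\rangle+\hat b)$, and choose $\zeta\in\{-1,1\}$ with $\zeta\langle\bar x,\hat w\rangle\le0$. For $t\in[0,1]$, let $w_t$ minimize
$$
(1-t)F(w)+t\zeta\langle\bar x,w\rangle+\frac\lambda2\|w\|^2.
$$
By strong convexity, $w_t$ is a continuous path from $\hat w$ to $-\zeta\bar x/\lambda$. Since $F(\hat w)<F(0)$, for $t<1$ the objective has a negative derivative at $0$ in the direction $\hat w$. The path therefore avoids the origin.

Each $w_t$ solves a ridge problem, without intercept, for the convex losses $(1-t)L_y(v+\hat b)+t\zeta yv$. It therefore yields a stationary pair. By continuity, one of these pairs has angle $\theta$ or $\pi-\theta$, a contradiction.

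*Part (b): construction of the loss.* Choose $\alpha'<\alpha$ and an angle $\theta'<\min\{\theta_0,\pi/2\}$ which is feasible for $\alpha'$. Multiply the corresponding $u$ by a suitable constant in $(0,\alpha'/\alpha]$. Then (3) holds for $(\alpha,\theta')$, with the first condition strict and equality in the third.

For small $\epsilon>0$, let
$$
\tilde u_y(s)=(1-\epsilon)u_y(s)+\frac{\epsilon s}{2+2\alpha},\qquad D_\theta=\frac\alpha\sigma\,\mathbb E[G\tilde u_Y(S)]>0.
$$
The slopes of $\tilde u$ lie in a compact subset of $(0,1)$, and $D_{\theta'}\le1-\epsilon/2$. For $\theta\in(0,\theta']$, define
$$
u^\theta_y=\min\{1,(1-\epsilon/2)/D_\theta\}\,\tilde u_y+c_{\theta,y}.
$$
Here the constants $c_{\theta,\pm}$ are chosen so that $U=u^\theta_Y(S)$ has $\mathbb EU=0$ and $\alpha\mathbb E[TU]=\rho\sigma$. They are unique and continuous in $\theta$, because $\mathbb E[TY]=-\sigma\beta\ne0$. By construction, $\alpha\mathbb E[GU]<\sigma$.

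The continuous function $\alpha\mathbb EU^2-\sigma^2$ is negative at $\theta'$ when $\epsilon$ is small. It is positive for $\theta<\theta_*(\alpha)$, since those angles are infeasible. Fix an angle $\theta$ at which it vanishes, and write $u=u^\theta$. For some $\lambda>0$, we then have
$$
\mathbb EU=0,\qquad\mathbb EU^2=\frac{\sigma^2}\alpha,\qquad\mathbb E[GU]=\frac\sigma\alpha-\lambda\sigma,\qquad\mathbb E[ZU]=-\lambda\rho.
$$
In particular, $\mathbb E[U(S-U)]=-\lambda$. We use this $\lambda$, and define the loss by
$$
L_y'(s-u_y(s))=u_y(s).
$$
Each $L_y'$ is increasing and bi-Lipschitz.

*Part (b): convergence.* Let $\hat v=\mathbf X\hat w+\hat b\mathbf 1$ and $\hat u_i=L'_{y_i}(\hat v_i)$, and write $\langle\cdot,\cdot\rangle_n=\langle\cdot,\cdot\rangle/n$. Comparing the objective with its value at the origin shows that $\|\hat w\|$, $\hat b$ and $\|\hat u\|_n$ are $O_P(1)$.

If $\hat w=0$, then $\hat u$ is determined by the labels and $A^\top\hat u=0$. Almost surely this forces $\hat u=0$, and so $L_+'(\hat b)=L_-'(\hat b)=0$ once both labels occur. Monotonicity of $L_y'$ would then give $\mathbb E[U(S-U-\hat b)]\ge0$, which is false. Thus $\hat w\ne0$ with probability tending to one, and by part (a), Theorem 1 applies to the resulting stationary pair.

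Write $\hat w=sw_*+re$ with $r>0$. With $\rho,\sigma$ referring to the fixed angle $\theta$, set
$$
u^0_i=u_{y_i}(\rho z_i+\sigma g_i),\qquad v^0=\rho z+\sigma g-u^0,
$$
so that $u_i^0=L'_{y_i}(v_i^0)$. By Theorem 1, the empirical moments of $u^0$ converge to the moments of $U$ displayed above. The first-order conditions for (1) give
$$
\langle\hat u,\mathbf 1\rangle_n=0,\qquad\langle\hat u,z\rangle_n=-\lambda s,\qquad\langle\hat u,Ae\rangle_n=-\lambda r.
$$
Also, $g-Ae$ is a positive multiple of $\hat u$, with $\|g-Ae\|_n\to\alpha^{-1/2}$. Using the Cauchy–Schwarz inequality in the last two lines below, we obtain
$$
\begin{aligned}
\langle\hat u,\hat v\rangle_n&=-\lambda(s^2+r^2),\\
\langle u^0,v^0\rangle_n&=-\lambda+o_P(1),\\
\langle\hat u,v^0\rangle_n&\ge-\lambda(\rho s+\sigma r)+\|\hat u\|_n\big(\sigma\|g-Ae\|_n-\|u^0\|_n\big),\\
\langle u^0,\hat v\rangle_n&\ge-\lambda(\rho s+\sigma r)+r\big(\sigma/\alpha-\|u^0\|_n\|g-Ae\|_n\big)+o_P(1).
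\end{aligned}
$$
Since $\|u^0\|_n\to\sigma/\sqrt\alpha$, the last two right-hand sides both equal $-\lambda(\rho s+\sigma r)+o_P(1)$. Monotonicity of $L'_y$ now yields
$$
0\le\langle\hat u-u^0,\hat v-v^0\rangle_n\le-\lambda\{(s-\rho)^2+(r-\sigma)^2\}+o_P(1).
$$
Hence $(s,r)\to(\rho,\sigma)$ in probability. $\square$

## S4 Proof of Proposition 2

Since $Z=\rho S-\sigma T$ with $S$ and $T$ independent,
$$
\mathbb E[T\mathbf I\{Y=y\}\mid S]=-y\sum_k\Delta_k\Phi'\Big(\frac{\rho S-t_k}\sigma\Big). \tag{S4}
$$
We also have $\Phi'(s)\Phi'((\rho s-t)/\sigma)=\Phi'(t)\Phi'((s-\rho t)/\sigma)$. Hence, whenever $\psi_Y(S)$ is square integrable,
$$
\mathbb E[T\psi_Y(S)]=\sigma N_\theta(\psi),\qquad N_\theta(\psi):=\sum_ka_k\,\mathbb E\big[(\psi_--\psi_+)(\rho t_k+\sigma G)\big]. \tag{S5}
$$

Now consider a regular surrogate. The population objective depends only on $\langle w,w_*\rangle$, $\|w\|$ and $b$. On any sphere centered at its minimizer, it therefore exceeds its minimum by a positive amount independent of $d$.

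By the symmetrization and contraction inequalities, the increments of the empirical and population objectives over the enclosed ball differ uniformly by $O(\sqrt{d/n})$ in expectation. By convexity and Markov's inequality, there are numbers $\epsilon_\alpha\to0$ such that, for large $n$,
$$
\mathbb P\big\{\|\hat w-s_0w_*\|+|\hat b-b_0|\le\epsilon_\alpha\big\}\ge1-\epsilon_\alpha.
$$

Fix a large $\alpha$. By Theorems 1 and 2(a), we may remove events of vanishing probability so that, in addition, $\hat\theta\ge\theta_*(\alpha)/2$ and the distance in Theorem 1 tends to zero. Let $\theta=\theta_\alpha$ be any limit point of $\hat\theta$ along the remaining samples. It suffices to show that $1/(\sqrt\alpha\,\theta_\alpha)\to N(\psi)/\|\psi\|$ for every such choice.

The subgradients $\hat u_i$ are bounded. Moreover, $\|\hat u\|_n$ is bounded away from zero, uniformly in large $\alpha$, because $\langle\hat u,z\rangle_n=-\lambda\langle\hat w,w_*\rangle$. In Lemma 1, therefore, $U_i=\tau_n\hat u_i$, where along a subsequence $\tau_n\to\tau\in(0,C/\sqrt\alpha]$.

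Pass to a further subsequence along which $\|\hat w\|\to R$, $\hat b\to b$ and $u^{(n)}\to u$, and let $\psi^\alpha=u/\tau$. The points $S_i$ of each class become dense in $\mathbb R$, and $\partial L_y$ has a closed graph. Hence
$$
\psi_y^\alpha(s)\in\partial L_y\big(R(s-\tau\psi_y^\alpha(s))+b\big)\qquad\text{for all }s.
$$
The two equalities in Lemma 1, together with (S5), give
$$
\frac\rho{\sqrt\alpha\,\sigma}=\frac{N_\theta(\psi^\alpha)}{\big(\mathbb E[\psi^\alpha_Y(S)^2]\big)^{1/2}}.
$$

As $\alpha\to\infty$, we have $(\theta,\tau,R,b)\to(0,0,s_0,b_0)$. Consequently $\psi^\alpha_y(s_\alpha)\to\psi_y(z)$ whenever $s_\alpha\to z$ and $\psi_y$ is continuous at $z$. By bounded convergence, the right-hand side tends to $N(\psi)/\|\psi\|$. $\square$

## S5 Proof of Theorem 3

*Part (a).* Let $\psi$ be admissible in (4), and replace each $\psi_y$ by its Gaussian mean on each interval $(t_k,t_{k+1})$. The new pair $\bar\psi$ is non-decreasing. By monotonicity, $\bar\psi_-(t_k+)\ge\psi_-(t_k+)$ and $\bar\psi_+(t_k-)\le\psi_+(t_k-)$. Hence $N(\bar\psi)\ge N(\psi)$.

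Given the interval containing $Z$, the variables $Y$ and $Z$ are independent. Thus $\bar\psi_Y(Z)$ is the conditional expectation of $\psi_Y(Z)$ given $Y$ and that interval. It follows that $\|\bar\psi\|\le\|\psi\|$, strictly unless $\psi=\bar\psi$ almost everywhere. It also follows that $\mathbb E[Z\bar\psi_Y(Z)]\le\mathbb E[Z\psi_Y(Z)]$, because two non-decreasing functions of $Z$ have non-negative conditional covariance.

The supremum may therefore be taken over a compact set of step functions, so it is finite and attained. It is positive, as $\psi_y=-y$ shows. By homogeneity, every maximizer has norm one, and hence is a step function. The midpoint of two distinct maximizers would be a maximizer of smaller norm, which proves uniqueness.

*Part (c).* No admissible change to $\psi^*$ can lower its norm without lowering $N$. We use this three times.

First, $\mathbb E\psi^*_Y(Z)=0$, since subtracting a common constant changes neither $N$ nor $\mathbb E[Z\psi_Y(Z)]$.

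Second, $\psi^*_+\le0\le\psi^*_-$. Suppose the smallest value of $\psi_-^*$ were negative, and raise it slightly on the interval $(-\infty,t_j)$ where it is attained. This lowers the norm and does not lower $N$. It preserves the constraint, because $(1-\eta(z))\mathbf I\{z<t_j\}$ is non-increasing in $z$. The argument for $\psi^*_+$ is symmetric.

Third, $\psi^*_+$ and $\psi^*_-$ are not both constant. Otherwise $\psi^*_->0$ and $\mathbb E[Z\psi^*_Y(Z)]<0$. Lowering $\psi^*_-$ slightly on $(-\infty,t_1)$ would then be admissible, lower the norm, and leave $N$ unchanged.

For small $\epsilon>0$, define
$$
\psi^\epsilon_y(z)=\psi^*_y(z-y\epsilon)-\sqrt\epsilon\,(y-\mathbb EY)-c_\epsilon,
$$
where $c_\epsilon=O(\epsilon)$ is chosen so that $\mathbb E\psi_Y^\epsilon(Z)=0$. Then $\psi^\epsilon_+<0<\psi^\epsilon_-$, and
$$
\lambda:=-\mathbb E[Z\psi^\epsilon_Y(Z)]\ge\beta\sqrt\epsilon-O(\epsilon)>0.
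$$

Let $L_y$ be an antiderivative of $\psi^\epsilon_y$. The corresponding $\phi^\pm$ are decreasing and piecewise linear, with at most $K$ hinges each. The gradient of the population objective vanishes at $(w_*,0)$. The minimizing $w$ is unique because $\lambda>0$. The minimizing intercept is unique because, by the third property, $b\mapsto\mathbb E\psi^\epsilon_Y(Z+b)$ is strictly increasing.

The scores $\psi^\epsilon$ are continuous at each $t_k$, so the surrogate is regular. Finally, $N(\psi^\epsilon)\to N(\psi^*)$ and $\|\psi^\epsilon\|\to1$ as $\epsilon\to0$.

*Part (b).* Part (c), Proposition 2 and Theorem 2(a) give $\limsup\sqrt\alpha\,\theta_*(\alpha)\le I_*^{-1/2}$.

For the reverse inequality, take any sequence $\alpha\to\infty$ and feasible angles $\theta\sim\theta_*(\alpha)$, with corresponding $u$. Put $\psi^\alpha=\sqrt\alpha\,u/\sigma$. By (3), (S5) and the identity $\sigma Z=\rho G-T$,
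$$
\mathbb E[\psi^\alpha_Y(S)^2]\le1,\qquad\mathbb E[Z\psi^\alpha_Y(S)]\le0,\qquad N_\theta(\psi^\alpha)\ge\frac\rho{\sqrt\alpha\,\sigma}.
$$

For each $s$, monotonicity gives $|\psi^\alpha_y|\ge|\psi^\alpha_y(s)|$ on one of the two half-lines with endpoint $s$. Hence
$$
|\psi_y^\alpha(s)|\le\big\{\min(p_0,1-p_K)\,\Phi(-|s|)\big\}^{-1/2}\le Ce^{s^2/3}.
$$
By Helly's theorem, a subsequence converges pointwise to a non-decreasing pair $\psi$. Since $\theta\to0$, we have $\psi_Y^\alpha(S)\to\psi_Y(Z)$ almost surely. The sequence is bounded in $L^2$, so it also converges weakly. Therefore $\psi$ is admissible in (4).

For each value of $G$, monotonicity gives
$$
\limsup\psi^\alpha_-(\rho t_k+\sigma G)\le\psi_-(t_k+),\qquad\liminf\psi^\alpha_+(\rho t_k+\sigma G)\ge\psi_+(t_k-).
$$
Both sequences are dominated by the integrable function $Ce^{(|t_k|+|G|)^2/3}$. Fatou's lemma then yields
$$
\limsup\frac\rho{\sqrt\alpha\,\sigma}\le\limsup N_\theta(\psi^\alpha)\le N(\psi)\le\sqrt{I_*}.
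$$
This proves the first assertion. The second follows from Proposition 1.

*Part (d).* The scores of a regular surrogate satisfy $\mathbb E[Z\psi_Y(Z)]=-\lambda s_0<0$, and $N(\psi)\ge0$ by Proposition 2. Apply the compactness argument of part (b) to the normalized scores, with $\theta=0$. Every subsequence then has a further subsequence converging weakly to a maximizer of (4), which must be $\psi^*$. All of these pairs have norm one, so the convergence holds in norm. $\square$
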